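# Optimal Test Counts for Certified Kernel Subset Refitting

Claude

*Autonomous unpublished manuscript*

## Abstract

A kernel ridge predictor refitted on a subset of $n$ responses can have larger worst-case error than the best decoder of that subset. Song (2026) showed that $3\binom n2$ scalar risk tests decide whether this loss vanishes for all subsets and admissible queries. Here $n$ leave-one-out tests decide the same question, and no shorter list does so for a connected kernel. For every response ellipsoid, these tests also bound the largest relative loss from both sides, with a constant controlled by the conditioning of the regularized kernel. At most $4n$ tests give a kernel-independent bound for ellipsoids comparable to a compatible one. At most $n(n+1)$ tests give a bound independent of both kernel and ellipsoid, and $(1/4-o(1))n^2$ tests are then necessary. All three certificates allow singular kernels and zero diagonal entries. The last two lists cannot be found in polynomial time unless $\mathrm P=\mathrm{NP}$.

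## 1. Introduction

Refitting kernel ridge regression on selected responses is minimax only for certain response ellipsoids, called compatible. Certification asks how many worst-case comparisons are needed to recognize these ellipsoids and to bound the loss on all others.

Let $\delta_*$ be the largest fraction of squared refitting error that an optimal decoder removes, over all subsets and admissible queries. Let $\delta_t$ be this fraction for the single subset and query of test $t$. Always $\max_t\delta_t\le\delta_*$. The reverse bounds proved below are:

| Result | Number of tests | Ellipsoids | Upper bound on $\delta_*$ |
|---|---|---|---|
| Theorem 3 | $\le n$ | all | $5\kappa(K+\lambda I)\sum_t\delta_t$ |
| Theorem 6 | $\le4n$ | shape within a factor $L$ of a compatible shape | $6L^2\sum_t\delta_t$ |
| Theorem 7 | $\le n(n+1)$ | all | $100n^3\max_t\delta_t$ |

Here $K$ is the kernel matrix, $\lambda$ the ridge and $\kappa$ the condition number.

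Section 4 strengthens the finite characterization of Song (2026, Theorem 5). It reduces the quadratic test count to the minimal linear count and turns the equivalence into a two-sided inequality. Section 5 removes the kernel from the constants. Section 6 shows that the quadratic count in Theorem 7 and the factor $n$ lost by summation are unavoidable.

Thus recognizing exact optimality takes $\Theta(n)$ tests, while certifying approximate optimality uniformly over kernels and ellipsoids takes $\Theta(n^2)$.

## 2. Related Work

Song (2026) is the closest work and supplies the model. Its Theorem 5 identifies the compatible shapes and detects them with three singleton/pair tests per pair of coordinates. Its Theorem 7 proves $\delta_*\le\zeta^2$, where $\zeta<1$ bounds a relative distance to a compatible shape. That bound requires a positive kernel diagonal and the diagonal of the shape. It involves local sensitivities and, when scales are inferred, a graph spectral gap. The bounds below estimate $\delta_*$ itself, which can be small far from every compatible shape.

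The minimax radius comes from optimal recovery (Micchelli and Rivlin, 1977). Cleveland (1971) and Stein (1990) bound the efficiency of prediction under an incorrect covariance by comparing the two models. Inverse-matrix formulas for leave-one-out residuals are standard (Dubrule, 1983). The zero-loss case of Theorem 3 reflects the fact that full conditional regressions determine a precision matrix up to componentwise scale (Besag, 1974).

Several proof devices are established. Lemma 2 applies the triangularization idea of Kahan (1975) to the product Schur form of Bojanczyk et al. (1992). Lemma 5 adds penalized coordinates to determinant maximization (Kiefer and Wolfowitz, 1960; Hazan and Karnin, 2016). Its unpenalized case is a known bound (Mikhalev and Oseledets, 2018, Theorem 4.2). Section 6 encodes subset sums by degenerate Vandermonde-type minors, following Khachiyan (1995) and Erickson (1999).

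## 3. Problem Setup and Available Information

Let $n\ge2$, let $K\in\mathbb R^{n\times n}$ be nonzero and positive semidefinite, and put $G=K+\lambda I$ with $\lambda>0$. A *shape* $W\succ0$ prescribes the response class $\mathcal E_W=\{W^{1/2}z:\|z\|_2\le1\}$. Write $\langle x,x'\rangle_W=x^\top Wx'$.

For $S\subseteq[n]$, put $T=[n]\setminus S$. Let $E_S$ be the coordinate insertion matrix and $V_S$ its range. A query $c$ is *admissible* if $c\in\operatorname{range}K$. The full fit $c^\top G^{-1}y$ and the refit $c_S^\top G_{SS}^{-1}y_S$ differ by $u_S(c)^\top y$, where

$$u_S(c)=G^{-1}c-E_SG_{SS}^{-1}c_S$$

is the *residual*. The empty refit is zero. The worst-case refitting error on $\mathcal E_W$ is $\|u_S(c)\|_W$.

For a query matrix $C$, the smallest squared worst-case error among all deterministic decoders of $y_S$ is

$$\|CG^{-1}(W-WE_SW_{SS}^{-1}E_S^\top W)G^{-1}C^\top\|_{\rm op}$$

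(Song, 2026, Lemma 3). For a scalar query this is the squared $W$-distance from $u_S(c)$ to $V_S$.

### 3.1 What a Test Reports

Let $s_W(S,u)$ be the largest $W$-cosine between $u$ and a nonzero vector of $V_S$. Set it to zero if $u=0$ or $S=\varnothing$. The *relative excess* and its maxima are

$$\delta_W(S,c)=s_W(S,u_S(c))^2,\qquad \delta_W(S)=\max_{c\in\operatorname{range}K}\delta_W(S,c),\qquad \delta_*(W)=\max_S\delta_W(S).$$

The squared minimax error is $1-\delta_W(S,c)$ times the squared refitting error. For a matrix $C$ with admissible rows, both errors are maxima over the scalar queries $C^\top v$ with $\|v\|_2=1$. Hence $(1-\delta_*)^{-1/2}$ is exactly the worst inflation over all subsets and admissible query matrices.

A *test* is a pair $(S_t,c_t)$ with $c_t$ admissible. It reports $\delta_t=\delta_W(S_t,c_t)$. A list of tests may depend on $K$ and $\lambda$ but not on $W$. Repetitions are counted.

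Put $\mathcal I=\{i:K_{ii}>0\}$, $\mathcal J=[n]\setminus\mathcal I$ and $p=|\mathcal I|$. *Components* are those of the graph on $\mathcal I$ with edges $K_{ij}\ne0$. Song (2026, Theorem 5) shows that $\delta_*(W)=0$ exactly when $W$ is *compatible*. This means that $W$ is block diagonal, with a block $d_{\mathcal C}G_{\mathcal{CC}}$, $d_{\mathcal C}>0$, on each component $\mathcal C$ and any positive-definite block on $\mathcal J$.

### 3.2 Residual Geometry

Put $g_j=G^{-1}e_j$. The $G$-orthogonal complement of $V_S$ is

$$U_S=\{u:(Gu)_S=0\}=\operatorname{span}\{g_j:j\in T\}.$$

The residual $u_S(c)$ is the unique element of $U_S$ that agrees with $G^{-1}c$ on $T$. If $K\succ0$, every element of $U_S$ is an admissible residual.

Adding $\mathcal J$ to $S$ leaves admissible residuals unchanged and enlarges $V_S$. It therefore suffices to bound $\delta_W(S)$ for $S\supseteq\mathcal J$, in which case $U_S\subseteq V_{\mathcal I}$.

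**Lemma 1 (Splitting off an admissible residual).** *For $u\in U_S$, put $N_Su=\lambda\sum_{j\in T}u_jg_j$. Then*

$$u-N_Su=u_S(KE_Tu_T),\qquad \|u-N_Su\|_G^2+\|N_Su\|_G^2\le\|u\|_G^2 .$$

*Proof.* Both sides of the identity lie in $U_S$. They agree on $T$ because $G^{-1}K=I-\lambda G^{-1}$. The inequality follows from

$$\langle N_Su,u-N_Su\rangle_G=\lambda u_T^\top(I-\lambda G^{-1})_{TT}u_T\ge0.\qquad\blacksquare$$

## 4. A Minimal Characterization with Two-Sided Bounds

For $j\in\mathcal I$, the *leave-one-out test* is $([n]\setminus\{j\},Ke_j)$. Denote its value by $\delta_j^{\rm loo}$. Since $(G^{-1}K)_{jj}>0$, its residual is a nonzero multiple of $g_j$. Every query with $(G^{-1}c)_j\ne0$ gives the same value, so almost any single admissible query serves for all $p$ tests.

**Lemma 2 (Nearly equal factors).** *Let $X,Y\in\mathbb R^{n\times p}$ and $\rho=\|X-Y\|_F$. Suppose all eigenvalues of $Y^\top X$ are real and lie in $[a^2,b^2]$, where $0<a\le b$. Then the singular values of $X$ and $Y$ lie in $[a-\rho,b+\rho]$.*

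*Proof.* Choose an orthogonal $O$ such that $O^\top Y^\top XO$ is upper triangular, with diagonal entries $\mu_i$. Factor $XO=QA$, where $Q^\top Q=I$ and $A$ is upper triangular with positive diagonal. Put $B=O^\top Y^\top Q$. Since $BA$ is upper triangular, so is $B$, and $A_{ii}B_{ii}=\mu_i$.

Thus $\sqrt{\mu_i}$ lies between $A_{ii}$ and $B_{ii}$. As $B^\top$ vanishes above the diagonal,

$$\|A-\operatorname{diag}(\sqrt{\mu_i})\|_F\le\|A-B^\top\|_F=\|Q^\top(X-Y)O\|_F\le\rho .$$

This proves the claim for $X$. Interchanging $X$ and $Y$ proves it for $Y$. $\blacksquare$

Let $\operatorname{corr}(G^{-1})$ be $G^{-1}$ symmetrically rescaled to unit diagonal. Its smallest eigenvalue $\gamma$ satisfies $1/\kappa(G)\le\gamma\le1$.

**Theorem 3 (Leave-one-out characterization).** *For every shape $W$,*

$$\max_{j\in\mathcal I}\delta_j^{\rm loo}\ \le\ \delta_*(W)\ \le\ \frac5\gamma\sum_{j\in\mathcal I}\delta_j^{\rm loo}.\tag{1}$$

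*In particular, these $p$ tests vanish exactly for compatible shapes. Any list with that property has at least $p-1$ tests, and at least $p$ if no component is a single vertex.*

*Proof.* For $j\in\mathcal I$, put

$$\nu_j=\sqrt{(W^{-1})_{jj}},\qquad v_j=\frac{W^{-1}e_j}{\nu_j},\qquad x_j=\frac{\nu_jg_j}{(G^{-1})_{jj}},\qquad r_j=x_j-v_j.\tag{2}$$

For every $u$, $\langle v_j,u\rangle_W=u_j/\nu_j$. Hence $v_j$ is a $W$-unit normal to $V_{[n]\setminus\{j\}}$ and $\langle v_j,x_j\rangle_W=1$. It follows that $r_j\in V_{[n]\setminus\{j\}}$ and

$$\|r_j\|_W^2=\frac{\delta_j^{\rm loo}}{1-\delta_j^{\rm loo}}.\tag{3}$$

Write $\Sigma=\sum_j\delta_j^{\rm loo}$. The upper bound is trivial unless $\Sigma<\gamma/5$. In that case $\rho^2:=\sum_j\|r_j\|_W^2\le5\Sigma/4<\gamma/4$.

The matrix with entries

$$\langle v_i,x_j\rangle_W=\frac{\nu_j(G^{-1})_{ij}}{\nu_i(G^{-1})_{jj}}$$

is diagonally similar to $\operatorname{corr}(G^{-1})_{\mathcal{II}}$. Lemma 2, applied to the columns $W^{1/2}x_j$ and $W^{1/2}v_j$, gives

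$$\Big\|\sum_j\alpha_jx_j\Big\|_W\ge\tfrac12\sqrt\gamma\,\|\alpha\|_2 .$$

Let $S\supseteq\mathcal J$ and $u=\sum_{j\in T}\alpha_jx_j\in U_S$. Each $v_j$ with $j\in T$ is $W$-orthogonal to $V_S$. The projection of $u$ on $V_S$ is therefore that of $\sum_j\alpha_jr_j$, and its norm is at most $\rho\|\alpha\|_2$. Thus $s_W(S,u)^2\le4\rho^2/\gamma\le5\Sigma/\gamma$, proving (1).

For minimality, take fewer than $p$ tests. Choose a nonzero $v\in V_{\mathcal I}$ that is Euclidean-orthogonal to their residuals, and put $W=G+vv^\top$. Each tested residual satisfies $(Wu)_S=(Gu)_S=0$, so all tests vanish.

If $W$ is compatible, the rank-one matrix $vv^\top$ is block diagonal with blocks $(d_{\mathcal C}-1)G_{\mathcal{CC}}$. This forces $v$ to be supported on a single-vertex component. With at most $p-2$ tests, $v$ can be chosen with at least two nonzero entries, which excludes that case too. $\blacksquare$

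*Comparison with the distance certificate.* If $K_{ii}\le k_0$ and $\lambda=n\alpha$, the coefficient in (1) is at most $5(1+k_0/\alpha)$ for every $n$. It involves no pair sensitivity or graph gap.

For example, fix a nonscalar diagonal $W$, and let $K=(1-t)I+t\mathbf 1\mathbf 1^\top$ with $t\downarrow0$. Then $\gamma\to1$ and (1) gives $\delta_*=O(t^2)$. The compatible shapes are the multiples of $G$, so the relative distance $\zeta$ stays bounded away from zero.

**Corollary 4 (Any one budget suffices).** *Fix $2\le m\le n-1$. If $\delta_W(S)=0$ whenever $|S|=m$, then $W$ is compatible.*

*Proof.* Let $|S|=m$, $i\in S$ and $a\in\mathbb R^n$. Put $u=G^{-1}E_T(Ka)_T\in U_S$. Since $\lambda G^{-1}=I-KG^{-1}$, the vector $u_T$ is the restriction of an element of $\operatorname{range}K=G^{-1}\operatorname{range}K$. Thus $u$ is an admissible residual, and $e_i^\top Wu=0$. As $a$ is arbitrary,

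$$\sum_{j\in T}\langle e_i,g_j\rangle_W\,Ke_j=0 .$$

This holds for every $T\not\ni i$ of size $n-m$, and $1\le n-m\le n-2$. Exchanging one element of $T$ shows that the summands for $j\ne i$ are all equal, hence zero. So every $\delta_j^{\rm loo}$ vanishes. $\blacksquare$

## 5. Certificates with Kernel-Independent Constants

Order the coordinates so that $\mathcal J$ comes first. Let $q_1,\ldots,q_n$ be the Gram–Schmidt orthonormalization of $e_1,\ldots,e_n$ in the $G$-inner product. For $j\in\mathcal I$, the vector $q_j$ lies in $V_{[j]}\cap U_{[j-1]}$ and is supported on the component of $j$.

The *sequential test* is $([j-1],Ke_j)$, with value $\delta_j^{\rm seq}$. Lemma 1 gives

$$q_j=q_j'+q_j'',\qquad \|q_j'\|_G^2+\|q_j''\|_G^2\le1,\tag{4}$$

where $q_j'$ is a multiple of the sequential residual and $q_j''$ is a multiple of $g_j$. The sequential and leave-one-out tests thus control the off-diagonal entries of $W$ in the basis $(q_j)$. The remaining tests will control its diagonal.

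### 5.1 Linearly Many Tests under Bounded Distortion

**Lemma 5 (Selection with penalized coordinates).** *Let $\mathcal X$ be a nonempty compact set of vectors $\phi=(f,\psi)\in\mathbb R^d\times\mathbb R^{d'}$ with $\|\psi\|_2^2\le\sigma$. There is a list of at most $2d$ elements $\phi_t\in\mathcal X$ such that, for every $v=(x,o)$,*

$$\max_{\phi\in\mathcal X}(\phi^\top v)^2\le(1+4\sigma)\Big\{\sum_t(\phi_t^\top v)^2+\|o\|_2^2\Big\}.$$

*Proof.* Replace $\mathbb R^d$ by the span of the vectors $f$, of dimension $r$. If $r=0$, Cauchy–Schwarz suffices. Otherwise choose $\phi_1,\ldots,\phi_{2r-1}$ to maximize the determinant of

$$A=\operatorname{diag}(0,I_{d'})+\sum_{t=1}^{2r-1}\phi_t\phi_t^\top .$$

The maximum is positive. Given $\phi_0\in\mathcal X$, put $A_+=A+\phi_0\phi_0^\top$ and $\ell_t=\phi_t^\top A_+^{-1}\phi_t$. Deleting $\phi_t$ multiplies $\det A_+$ by $1-\ell_t$. Maximality therefore gives $\ell_0\le\ell_t$ for all $t$.

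Let $\Phi=[F\ \ \Psi]$ have these $2r$ vectors as rows. Let the $r$ columns of $Z$ be an orthonormal basis of $\ker F^\top$. Minimize $\|y-Fx-\Psi o\|_2^2+\|o\|_2^2$ over $(x,o)$, once jointly and once by first eliminating $x$. The two quadratic forms in $y$ agree, so

$$I-\Phi A_+^{-1}\Phi^\top=Z(I_r+Z^\top\Psi\Psi^\top Z)^{-1}Z^\top .$$

Take traces and use the harmonic–arithmetic mean inequality with $\|\Psi\|_F^2\le2r\sigma$:

$$2r(1-\ell_0)\ge\sum_{t=0}^{2r-1}(1-\ell_t)\ge\frac{r^2}{r+2r\sigma}.$$

Hence $\phi_0^\top A^{-1}\phi_0=\ell_0/(1-\ell_0)\le1+4\sigma$. Cauchy–Schwarz in the $A$-inner product finishes the proof. $\blacksquare$

**Theorem 6 (A linear-size certificate).** *For every $K$ and $\lambda$ there is a list of at most $4p$ tests with the following property. If $W_0\preceq W\preceq LW_0$ for some compatible $W_0$, then*

$$\max_t\delta_t\le\delta_*(W)\le6L^2\sum_t\delta_t .$$

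*The list depends on neither $L$ nor $W_0$.*

*Proof.* Include the $2p$ leave-one-out and sequential tests. For each component $\mathcal C$, consider all triples $(S,z,u)$ such that:

- $S\supseteq[n]\setminus\mathcal C$ and $z\in V_{S\cap\mathcal C}$;
- $u$ is an admissible residual for $S$;
- $\|z\|_G\le1$ and $\|u\|_G\le1$.

Let $\hat z,\hat u$ be their coordinates in the basis $(q_j)_{j\in\mathcal C}$. Put

$$f=(\hat z_j\hat u_j)_j,\qquad \psi=(\hat z_i\hat u_j+\hat z_j\hat u_i)_{i<j}.$$

Because $\hat z\perp\hat u$,

$$\|\psi\|_2^2\le\tfrac12\|\hat z\hat u^\top+\hat u\hat z^\top\|_F^2\le1.\tag{5}$$

Lemma 5 selects at most $2|\mathcal C|$ triples. For each, add a test with set $S$ and residual $u$. Let $\Sigma'$ be the sum of the added test values over all components.

Now fix $W$ and $W_0$. The vectors $q_j/\sqrt{d_{\mathcal C}}$, $j\in\mathcal C$, together with a $W_0$-orthonormal basis of $V_{\mathcal J}$, form a $W_0$-orthonormal basis. The matrix $M$ of $W$ in this basis satisfies $I\preceq M\preceq LI$.

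For $j\in\mathcal C$ and a $W_0$-unit vector $z\in V_{[j-1]}$, (4) gives

$$\frac{|\langle z,q_j\rangle_W|}{\sqrt{d_{\mathcal C}}}\le L\Big(\sqrt{\delta_j^{\rm seq}}\,\|q_j'\|_G+\sqrt{\delta_j^{\rm loo}}\,\|q_j''\|_G\Big).$$

Maximizing over $z$ and applying Cauchy–Schwarz yields

$$\sum_{i<j}M_{ij}^2\le L^2(\delta_j^{\rm seq}+\delta_j^{\rm loo})\qquad(j\in\mathcal I).\tag{6}$$

Split the sum of these left sides as $O_{\rm in}+O_{\rm out}$, where $O_{\rm in}$ collects the pairs within one component.

Apply Lemma 5 with $x$ the diagonal and $o$ the strict upper triangle of $M_{\mathcal{CC}}$. Then $\phi^\top v=\hat z^\top M_{\mathcal{CC}}\hat u$, whose square is at most $L^2\delta_t$ for a selected triple. Every triple therefore satisfies

$$|\hat z^\top M_{\mathcal{CC}}\hat u|\le\beta:=\sqrt{5(L^2\Sigma'+O_{\rm in})}.$$

Finally take any $S\supseteq\mathcal J$, an admissible residual $u$ and $z\in V_S$, both $W_0$-unit. They are $W_0$-orthogonal, and $u_{\mathcal J}=0$. Since $K$ is block diagonal, the restriction of $u$ to $\mathcal C$ is an admissible residual for $S\cup([n]\setminus\mathcal C)$.

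By homogeneity and Cauchy–Schwarz over components, the within-component terms of $\langle z,u\rangle_W$ total at most $\beta$ in absolute value. By the calculation in (5), the other terms total at most $\sqrt{O_{\rm out}}$. Thus (6) gives

$$\langle z,u\rangle_W^2\le6(L^2\Sigma'+O_{\rm in}+O_{\rm out})\le6L^2\sum_t\delta_t .$$

Since $\|z\|_W\ge1$ and $\|u\|_W\ge1$, the theorem follows. $\blacksquare$

Every shape accepted by Song's quantitative certificate satisfies this hypothesis with $L=(1+\zeta)/(1-\zeta)$.

### 5.2 Quadratically Many Tests for Every Shape

**Theorem 7 (A uniform certificate).** *For every $K$ and $\lambda$ there is a list of at most $p(p+1)$ tests such that, for every shape $W$,*

$$\max_t\delta_t\le\delta_*(W)\le100n^3\max_t\delta_t .$$

The proof uses the generalized Wielandt inequality in the following form (Lin and Sinnamon, 2012, Theorem 2.8). If $a\widehat W\preceq W\preceq b\widehat W$ with $0<a\le b$, the absolute cosines of two nonzero vectors in the two inner products differ by at most $(b-a)/(b+a)$.

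*Proof.* Let $\Pi_S$ be the $G$-orthogonal projector onto $V_S$. For $i<j$ in $\mathcal I$, choose $S_{ij}\supseteq\mathcal J$ attaining

$$\omega_{ij}=\max_{S\supseteq\mathcal J}|\langle q_i,\Pi_Sq_j\rangle_G| .$$

With $T=[n]\setminus S_{ij}$, include the tests $(S_{ij},KE_T(q_l)_T)$ for $l=i,j$. Add the leave-one-out and sequential tests. The total is $p(p+1)$.

Put $\epsilon=(\max_t\delta_t)^{1/2}$ and $h=\sqrt n\,\epsilon$. The claim is $\sqrt{\delta_*}\le10nh$, so assume $10nh<1$. Then $h<1/20$ and $\epsilon\le h/\sqrt2$. By (3), $\|r_j\|_W\le1.001\epsilon$.

*Step 1: passing from admissible residuals to $U_S$.* Norms and operator inequalities in this step refer to the $W$-inner product. Put $w_j=\lambda(G^{-1})_{jj}\le1$. In the notation (2), $N_S=H_S+R_S$, where

$$H_Su=\sum_{j\in T}w_j\langle v_j,u\rangle_Wv_j,\qquad R_Su=\sum_{j\in T}w_j\langle v_j,u\rangle_Wr_j .$$

The matrix with entries $\sqrt{w_iw_j}\langle v_i,x_j\rangle_W$ is diagonally similar to $\lambda(G^{-1})_{\mathcal{II}}$. Its eigenvalues lie in $(0,1]$, so Lemma 2 gives

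$$\sum_{j\in\mathcal I}w_j\langle v_j,u\rangle_W^2\le(1+1.001h)^2\|u\|^2 .$$

Consequently $0\preceq H_S\preceq2I$, $\|I-H_S\|\le1$ and $\|R_S\|\le1.06h$.

Let $u\in U_S$, and suppose $u-N_Su$ is a multiple of a residual tested at $S$. Write $u=(u-N_Su)+H_Su+R_Su$. Since $H_Su$ is orthogonal to $V_S$,

$$s_W(S,u)\|u\|\le\epsilon\big(\|u\|+\|R_Su\|\big)+\|R_Su\|.\tag{7}$$

By Lemma 1, this applies to $S=S_{ij}$ and $u=(I-\Pi_S)q_l$ for $l=i,j$, because $u_T=(q_l)_T$. It gives

$$s_W\big(S_{ij},(I-\Pi_{S_{ij}})q_l\big)\le1.9h.\tag{8}$$

It also applies to $S=[j-1]$ and $u=q_j$. Only term $j$ of $R_Sq_j$ is then present, so $\|R_Sq_j\|\le1.001\epsilon\|q_j\|$. Thus

$$s_W([j-1],q_j)\le2.1\epsilon.\tag{9}$$

*Step 2: diagonalizing the shape.* Let $\widehat W$ agree with $W$ on $V_{\mathcal J}$ and on each line $\mathbb Rq_j$, $j\in\mathcal I$, and make these subspaces mutually orthogonal. Let $\Gamma$ be the matrix of $W$ in a $\widehat W$-orthonormal basis adapted to them. It has unit diagonal. By (9),

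$$\det\Gamma=\prod_{j\in\mathcal I}\{1-s_W([j-1],q_j)^2\}\ge1-(2.1h)^2 .$$

Let $a\le b$ be its extreme eigenvalues. Replace both by their mean and apply the arithmetic–geometric mean inequality to all $n$ eigenvalues. This gives $\det\Gamma\le4ab/(a+b)^2$, hence $(b-a)/(b+a)\le2.1h$. Wielandt's inequality now yields

$$|s_W(S,u)-s_{\widehat W}(S,u)|\le2.1h\qquad\text{for all }S,u.\tag{10}$$

*Step 3: controlling the diagonal.* Put $d_j=\|q_j\|_W^2$. Then $\langle q_j,\cdot\rangle_{\widehat W}=d_j\langle q_j,\cdot\rangle_G$ for $j\in\mathcal I$.

Fix $i<j$ in $\mathcal I$ and let $S=S_{ij}$. For $l=i,j$, write $z^l=\Pi_Sq_l$ and $u^l=q_l-z^l$. By (8) and (10), $s_{\widehat W}(S,u^l)\le4h$. In particular, $\|z^l\|_{\widehat W}^2$ and $\|u^l\|_{\widehat W}^2$ are at most $d_l/(1-16h^2)$. Moreover,

$$(d_i-d_j)\langle q_i,\Pi_Sq_j\rangle_G=\langle q_i,z^j\rangle_{\widehat W}-\langle z^i,q_j\rangle_{\widehat W}=\langle u^i,z^j\rangle_{\widehat W}-\langle z^i,u^j\rangle_{\widehat W}.$$

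Therefore

$$\omega_{ij}\frac{|d_i-d_j|}{\sqrt{d_id_j}}\le\frac{8h}{1-16h^2}\le8.4h.\tag{11}$$

*Step 4: transfer to every subset.* Let $S\supseteq\mathcal J$, $u\in U_S$ and $z\in V_S$. Deleting $z_{\mathcal J}$ preserves $\langle z,u\rangle_{\widehat W}$ and does not increase $\|z\|_{\widehat W}$, so assume $z\in V_{\mathcal I}$.

In the basis $(q_j)_{j\in\mathcal I}$, let $\Pi$ be the symmetric matrix of $\Pi_S$, and put $D=\operatorname{diag}(d_j)$. Since $\Pi\hat z=\hat z$ and $\Pi\hat u=0$,

$$\langle z,u\rangle_{\widehat W}=\hat z^\top(\Pi D-D\Pi)\hat u .$$

The matrix $D^{-1/2}(\Pi D-D\Pi)D^{-1/2}$ has zero diagonal. By (11) and the maximality of $\omega_{ij}$, its other entries are at most $8.4h$ in absolute value. Hence $s_{\widehat W}(S,u)\le8.4(n-1)h$, and (10) gives $s_W(S,u)\le10nh$. $\blacksquare$

If each retained set reports its worst query, a nonsingular kernel admits a bound with constant one.

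**Proposition 8 (Tests over all queries).** *If $K\succ0$, there is a list of at most $n(n+1)$ sets $S_t$ such that, for every $W$,*

$$\frac{\delta_*(W)}{1-\delta_*(W)}\le\sum_t\frac{\delta_W(S_t)}{1-\delta_W(S_t)} .$$

*Proof.* The projectors $\Pi_S$ lie in the space of $G$-self-adjoint operators, which has dimension $n(n+1)/2$. Lemma 5 with $\sigma=0$ and $d'=0$ gives sets $S_t$ such that $\ell(\Pi_S)^2\le\sum_t\ell(\Pi_{S_t})^2$ for every $S$ and every linear functional $\ell$.

In $W$-orthonormal coordinates adapted to $V_S$, write $\Pi_S=\left(\begin{smallmatrix}I&B\\0&0\end{smallmatrix}\right)$. Then $U_S=\{(-Bx,x)\}$. With $*$ denoting the $W$-adjoint,

$$\|\Pi_S-\Pi_S^*\|_W^2=\|B\|_{\rm op}^2=\frac{\delta_W(S)}{1-\delta_W(S)}.$$

Take $\ell(\Pi)=\langle x,(\Pi-\Pi^*)x'\rangle_W$ and maximize over $W$-unit vectors $x,x'$. $\blacksquare$

## 6. Information and Computation Limits

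For a subspace $\mathcal L$ and $D\succ0$, let $\delta(D,\mathcal L)$ be the largest squared $D$-cosine between $\mathcal L$ and its Euclidean complement. It is zero for the two trivial subspaces. If $P\ne0$ is the Euclidean projector onto $\mathcal L$, the preceding block form gives

$$\delta(D,\mathcal L)=1-\|D^{1/2}PD^{-1/2}\|_{\rm op}^{-2}.\tag{12}$$

This is continuous in $\mathcal L$. Any invertible $F$, multiplied by a large enough scalar, defines a kernel $K=F^\top F-\lambda I\succ0$. For this kernel,

$$W=F^\top DF\quad\Longrightarrow\quad\delta_W(S)=\delta(D,FV_S).\tag{13}$$

### 6.1 Uniform Certification Needs Quadratically Many Subsets

**Theorem 9 (Separately hidden defects).** *Let $6\le m\le n-6$, $\lambda>0$ and $0<\epsilon<1/2$. There is a kernel $K\succ0$ with the following property. For every family $\mathcal F$ of subsets containing fewer than $(m-5)(n-m-5)$ sets of size $m$, some shape $W$ satisfies*

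$$\delta_W(S)\le\epsilon\quad\text{for all }S\in\mathcal F,\qquad \delta_*(W)\ge1-\epsilon .$$

*Proof.* Put $k=n-m$.

*Special sets.* Let $\alpha_1^{(r)},\ldots,\alpha_r^{(r)}$ be the first $r$ terms of $0,1,-1,2,-2,\ldots$, in reverse order. Define

$$t_i=\alpha_i^{(m)}\quad(i\le m),\qquad t_{m+j}=\alpha_j^{(k)}+\tfrac13\quad(j\le k),\qquad b=1+\sum_{i\le m}t_i .$$

The numbers $t_a$ are distinct. Call $S$ *special* if $|S|=m$ and $\sum_{a\in S}t_a=b$. The set $[m]$ is not special. A special set has *type* $(i,j)$, where $i=\min([m]\setminus S)$ and $m+j=\min(S\setminus[m])$.

If $i\le r-5$, then $\alpha=\alpha_i^{(r)}$ has $|\alpha|\ge3$. It forms a zero-sum triple with the two distinct later terms $-\operatorname{sgn}\alpha$ and $\operatorname{sgn}\alpha-\alpha$. Removing such a triple from $[m]$ and inserting one from the second group raises the sum by one. Hence every type with $i\le m-5$ and $j\le k-5$ occurs.

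*A matrix with prescribed degeneracies.* Consider the $m\times n$ matrix with columns

$$(1,t_a,\ldots,t_a^{m-2},\,t_a^m-bt_a^{m-1})^\top .$$

Any $m-1$ columns are independent, by the Vandermonde determinant. Any $m+1$ columns have rank $m$, since a nonzero polynomial of degree at most $m$ has at most $m$ roots. For $|S|=m$, the columns in $S$ are dependent exactly when $f_S(t)=\prod_{a\in S}(t-t_a)$ is a combination of the displayed polynomials. This happens exactly when $S$ is special.

Row-reduce the matrix to $\Xi=[I_m\ \ *]$, and put $Y=[0\ \ I_k]$. For special $S$, the hyperplane $\Xi V_S$ has normal $(f_S(t_a))_{a\le m}$, whose support is $[m]\setminus S$. The line $V_S\cap\ker\Xi$ is spanned by a vector whose support is $S$.

*Limiting subspaces.* For $\eta,\varrho,\tau\in(0,1)$, put $\Delta_r=\operatorname{diag}(\varrho,\ldots,\varrho^r)$ and define the invertible matrices

$$\Theta=\begin{pmatrix}I_m&\eta^{-1}\mathbf 1_m\mathbf 1_k^\top\\0&I_k\end{pmatrix},\qquad F=\Theta\begin{pmatrix}\Delta_m^{-1}\Xi\\ \tau\Delta_kY\end{pmatrix}.$$

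As $\tau\to0$,

$$\Theta^{-1}FV_S\longrightarrow\Delta_m^{-1}\Xi V_S\ \oplus\ \Delta_kY(V_S\cap\ker\Xi).\tag{14}$$

To see this, extend a basis of $V_S\cap\ker\Xi$ to a basis of $V_S$, and divide the images of the kernel vectors by $\tau$. The resulting limits are independent because $Y$ is injective on $\ker\Xi$.

Next let $\varrho\to0$. Each summand in (14) tends to a coordinate subspace, since the normalized images of an echelon basis tend to distinct coordinate directions.

For nonspecial $S$, either the second summand is zero or the first is $\mathbb R^m$. In both cases $\Theta$ preserves the limit. Thus $FV_S$ tends to a coordinate subspace.

For special $S$ of type $(i,j)$, the supports found above show that the summands tend to $e_i^\perp\subset\mathbb R^m$ and $\mathbb Re_j\subset\mathbb R^k$. Thus $FV_S$ tends to

$$\mathcal L_{ij}=V_{[m]\setminus\{i\}}+\mathbb R(e_i+\eta e_{m+j}).$$

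*Shapes.* For diagonal $D\succ0$, every coordinate subspace has $\delta(D,\cdot)=0$. A calculation in the plane of $e_{i'}$ and $e_{m+j'}$ gives

$$\delta(D,\mathcal L_{i'j'})=\frac{\eta^2(r-1)^2}{(1+r\eta^2)(\eta^2+r)},\qquad r=\frac{D_{m+j',m+j'}}{D_{i'i'}}.\tag{15}$$

Let $D^{ij}$ have diagonal entry $\eta^{3/2}$ at $i$, entry $\eta^{-3/2}$ at $m+j$, and ones elsewhere. If $(i',j')=(i,j)$, then $r=\eta^{-3}$ and (15) tends to one as $\eta\to0$. Otherwise $1\le r\le\eta^{-3/2}$, and (15) is at most $\eta^2r\le\sqrt\eta$.

Choose $\eta$, then $\varrho$, then $\tau$ sufficiently small. There are finitely many sets and types, so (12) and (13) give one kernel and shapes $W^{ij}$ with

$$\delta_{W^{ij}}(S)\ge1-\epsilon\ \text{ if $S$ is special of type }(i,j),\qquad \delta_{W^{ij}}(S)\le\epsilon\ \text{ otherwise}.$$

The family $\mathcal F$ misses one of the occurring types. The shape of that type proves the theorem. $\blacksquare$

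Take $m=\lfloor n/2\rfloor$. Any guarantee that small test values imply bounded inflation, with thresholds depending only on $n$, then needs $(1/4-o(1))n^2$ distinct subsets for some kernel. This holds even if every query is tested on each subset. The counts in Theorem 7 and Proposition 8 therefore have optimal order. For $n\ge12$, singleton, pair and leave-one-out relative excesses together admit no such guarantee.

### 6.2 The Loss from Summation

For fixed $\gamma$ or $L$, Theorems 3 and 6 overestimate $\delta_*$ by at most a factor $O(n)$. No choice of tests and weights improves this order.

**Proposition 10 (A linear gap for every weighted certificate).** *Let $K\succ0$. Suppose a finite list with weights $w_t\ge0$ satisfies $\delta_*(W)\le\sum_tw_t\delta_t$ for all $W$ near $G$. Then, along incompatible shapes,*

$$\limsup_{W\to G}\frac{\sum_tw_t\delta_t}{\delta_*(W)}\ge\frac{n-1}4 .$$

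*Proof.* Use $G$-orthonormal coordinates. Discard zero residuals and normalize the others to unit vectors $u_t$. For $W=I+\tau E$ with $E$ symmetric, as $\tau\to0$,

$$\tau^{-2}\delta_t\to\|\Pi_{S_t}Eu_t\|_2^2,\qquad \tau^{-2}\delta_*\to\max_S\|\Pi_SE(I-\Pi_S)\|_{\rm op}^2 .$$

First take $E=xx^\top$ with $x$ standard Gaussian. Bound the maximum below by one fixed set of size $\lfloor n/2\rfloor$. Taking expectations in the limiting inequality gives $\sum_tw_t|S_t|\ge\lfloor n^2/4\rfloor$.

Next let $E$ be a Haar-random orthogonal conjugate of a diagonal sign matrix with trace $0$ or $1$. Its traceless part has squared Frobenius norm at least $n-1/n$. That part is isotropic in the space of traceless symmetric matrices, which has dimension $(n-1)(n+2)/2$. For orthonormal $z,u$, it follows that

$$\mathbb E(z^\top Eu)^2\ge\frac{n-1/n}{(n-1)(n+2)}\ge\frac1{n+1}.$$

Some such $E$ therefore has

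$$\sum_tw_t\|\Pi_{S_t}Eu_t\|_2^2\ge\frac{\lfloor n^2/4\rfloor}{n+1}\ge\frac{n-1}4 .$$

Since $\|E\|_{\rm op}=1$, the limit of $\tau^{-2}\delta_*$ is at most one. $\blacksquare$

### 6.3 The Cost of Finding the Tests

**Proposition 11 (Hardness of approximate compatibility).** *Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm distinguishes $\delta_*(W)\le2^{-n}$ from $\delta_*(W)\ge1/10$, for $n\ge4$. This holds for rational $K\succ0$ and $W$, with $\lambda=1$ and $G\preceq W\preceq2G$.*

*Proof.* Subset Sum for distinct integers $t_1,\ldots,t_n$ and an integer target $b$ is NP-complete. By trying each $1\le m<n$, it suffices to decide whether a special set exists, that is, an $m$-set with sum $b$.

Let the rows of $U$ evaluate the following $n$ polynomials at $t_1,\ldots,t_n$:

$$1,\ t,\ \ldots,\ t^{m-2},\quad t^m-bt^{m-1},\quad t^{m-1},\quad t^{m+1},\ \ldots,\ t^{n-1}.$$

Let $B$ be an integer of polynomial bit length bounding the absolute values of all minors of $U$. Put $F_0=\operatorname{diag}(\tau,\ldots,\tau^n)U$ with $0<\tau<1$.

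Set $R(S)=[m-1]\cup\{m+1\}$ for special $S$, and $R(S)=[\,|S|\,]$ otherwise. The minor of $U$ with rows $R(S)$ and columns $S$ is a nonzero integer. Every other nonzero maximal minor on those columns has a larger sum of row indices. By Cramer's rule, $F_0V_S$ is the graph over $V_{R(S)}$ of a matrix with entries at most $\tau B$ in absolute value.

Put $F=(I+e_me_{m+1}^\top)F_0$ and $D=I+e_me_m^\top$. For nonspecial $S$, the projector onto $FV_S$ is within $O(nB\tau)$ of a coordinate projector. For special $S$, it is within $O(nB\tau)$ of the projector onto $V_{[m-1]}+\mathbb R(e_m+e_{m+1})$, where $\delta(D,\cdot)=1/9$. The implied constants are absolute.

By (12) and (13), $\delta_*=1/9+O(nB\tau)$ if a special set exists, and $\delta_*=O(nB\tau)$ otherwise. A rational $\tau$ of polynomial bit length makes these errors smaller than $2^{-n}/100$. Multiplying $F$ by an integer above $\|F^{-1}\|_{\rm op}$, also of polynomial bit length, makes $K=F^\top F-I$ positive definite. $\blacksquare$

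Rational tests can be evaluated in polynomial time. Unless $\mathrm P=\mathrm{NP}$, lists with the guarantees of Theorem 6 or 7 therefore cannot be produced in polynomial time, even with polynomially larger constants.

## 7. Implications and Limitations

Leave-one-out tests recognize compatibility with a minimal count and measure departures from it for every shape. Linearly many tests give constants independent of the shape or independent of the kernel. Independence from both requires quadratically many tests, and that many suffice.

The tests in Theorem 3 are explicit. The additional tests in Theorems 6 and 7 come from an optimization over all subsets, performed once for each kernel and ridge. The factor $n^3$ in Theorem 7 and the power of $L$ in Theorem 6 are not claimed optimal.

The tests use large retained sets and worst-case relative excesses. They do not estimate the shape from observed responses or replace Song's interface for entrywise shape intervals. The lower bounds on test counts concern lists fixed before the shape is supplied.
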